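\documentclass[10pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\OL}{O_{\rm Lip}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddiv}{\operatorname{div}}

\title[Formation flight of boosted flocks on a sphere]{Formation flight, curvature drag and internal circulation of small continuum flocks on a sphere}
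\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Choi, Kwon and Seo observed numerically that a boosted Cucker--Smale system on the sphere, with attractive and repulsive forces, settles into formation flight. We prove such a statement for its monokinetic continuum limit, when the radius $\eps$ of the flock and the boost gain $\eta$ are small. Their ratio is arbitrary, and the speed need not be small. Every solution starting in a fixed H\"older neighborhood of an explicit family of rescaled ellipses converges, modulo rotations, to rest or to a flight along a great circle. Its speed follows a scalar law in which the boost competes with an explicit curvature drag of order $\eps^4$. For boosts with one nondegenerate target speed, this gives an asymptotically sharp threshold for flight, and exponentially stable flight when $\eta/\eps^4$ is large. These flights are never rigid: the density is steady in a rotating frame, while the agents circulate, to leading order in two counter-rotating cells. Systems of $N$ agents sampled from the continuum follow it for times of order $\log N$.
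\end{abstract}

\maketitle

\section{Introduction}

A group of vehicles that travels over a large part of the Earth has to keep its formation on a curved surface. In the plane, Cucker--Smale alignment \cite{CS} exerts no force on a formation in uniform translation. Any equilibrium of the pair forces therefore gives a flock at any velocity, and the main question is stability. This was studied for finitely many self-propelled agents in \cite{CHM}. For continua with Coulomb repulsion, relaxation was proved for one-dimensional second-order models in \cite{CCZ,CCKT} and for first-order models in \cite{ST}.

On a manifold, velocities are compared by parallel transport \cite{HKS,CKS1}. Rendezvous on the sphere was obtained in \cite{CKS2}. Ahn and Shim \cite{AS} recently proved velocity alignment with bonding forces under a curvature bound and an energy condition. These models have no propulsion. Self-propelled particles on a sphere can form rotating bands, which were simulated in \cite{SH} and analyzed in a Toner--Tu model in \cite{SBM}.

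Our starting point is the work of Choi, Kwon and Seo \cite{CKS}, who combined alignment with the cooperative control law of \cite{LS} and a boost:
\begin{equation}\label{particles}
\begin{aligned}
\dot x_i&=v_i,\qquad i=1,\dots,N,\\
\dot v_i&=-\|v_i\|^2x_i+\eta f(\|v_i\|)v_i
+\frac1N\sum_{j}\psi(\|x_i-x_j\|)\big(R_{x_j\to x_i}v_j-v_i\big)\\
&\qquad+\frac1N\sum_{j\ne i}\Big(1-\frac{\eps^2}{\|x_i-x_j\|^2}\Big)\big(x_j-\langle x_i,x_j\rangle x_i\big).
\end{aligned}
\end{equation}
Here $(x_i,v_i)\in T\Sp$, and $R_{y\to x}$ is parallel transport along the shortest arc. We have scaled time so that the attraction parameter $\sigma_a$ equals one, and $\eps^2=\sigma_r/\sigma_a$ is the relative strength of the repulsion. Throughout, we assume the following.
\begin{itemize}
\item[(H1)] $\psi\in C^\infty([0,2])$ is decreasing, $\psi(2)=0$ and $\psi'(2)<0$. We put $\psi_0=\psi(0)>0$.
\item[(H2)] The function $v\mapsto f(|v|)$ is smooth on $\R^2$, and $f\le0$ on $[b,\infty)$ for some $b>0$.
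\end{itemize}
The piecewise linear boost used in \cite{CKS} is treated in Corollary \ref{cor:cutoff}.

For $\eta=0$, the limit states were classified in \cite{CKS} by LaSalle's principle. The key observation there is that three aligned agents which do not lie on a great circle must be at rest. For $\eta>0$, simulations showed formation flight at a nonzero speed, but no proof was given. The same observation explains the difficulty. A moving two-dimensional formation always dissipates energy, so its flight has to be a balance between propulsion and loss. The energy is not monotone, and no symmetry turns a formation at rest into a moving one.

In this paper we construct the flights and determine the dynamics around them for the continuum version of \eqref{particles}. Agents are labeled by points $a$ of the closed unit disc $\DD$, with normalized area measure $m$. Their positions $X(t,a)$ and velocities $V=\dot X$ satisfy
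\begin{equation}\label{cont}
\begin{aligned}
\dot V={}&-\|V\|^2X+\eta f(\|V\|)V+\int\psi(\|X-X'\|)\big(R_{X'\to X}V'-V\big)\,dm'\\
&+\int\Big(1-\frac{\eps^2}{\|X-X'\|^2}\Big)\big(X'-\langle X,X'\rangle X\big)\,dm',
\end{aligned}
\end{equation}
where a prime means evaluation at the integration variable $a'$. This is a pressureless Euler-alignment system with a free boundary, in Lagrangian form. We write $\lambda_t=(X,V)(t)_\#m$ for the distribution of the agents in $T\Sp$.

\begin{definition}
A solution of \eqref{cont} is a \emph{formation flight} if $\lambda_t$ is not constant and $\lambda_t=(e^{t\Omega})_\#\lambda_0$ for some $\Omega\in\mathfrak{so}(3)$. It is \emph{rigid} if all distances between agents are constant.
\end{definition}

We describe a flock in the stereographic chart
\[
\Sigma(\zeta)=\frac{(\zeta,\,1-|\zeta|^2/4)}{n(\zeta)}\in\C\times\R,\qquad n(\zeta)=1+\frac{|\zeta|^2}4 .
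\]
With $\av h=\int h\,dm$, we write
\begin{equation}\label{frame}
X=Q\,\Sigma(\eps z),\quad V=Q\,n(\eps z)\,d\Sigma_{\eps z}(v),\quad v=\omega+\eps w,\quad \av z=\av w=0 .
\end{equation}
Thus $Q\in SO(3)$ locates the flock, $\omega\in\C$ is its mean velocity, and $p=(z,w)$ is its rescaled internal state. Note that $\|V\|=|v|$. The motion of $Q$ is specified in Section \ref{sec2}.

Fix $\alpha\in(0,1)$ and let $\|\cdot\|_k$ be the norm of $C^{k,\alpha}(\DD)$. A \emph{relabeling} is an area-preserving $C^{2,\alpha}$ diffeomorphism $\chi$ of $\DD$, and we set $\dist(p,q)=\inf_\chi\|p\circ\chi-q\|_1$.

For a speed $s\ge0$, put $\tau=1+s^2$ and
\begin{equation}\label{ABD}
A=\sqrt{\frac{2\tau}{1+\tau}},\qquad B=\frac A\tau,\qquad
D(s)=\frac{15\tau^4-4\tau^2+3}{48\,\tau^2(1+\tau)^2(1+3\tau^2)}>0 .
\end{equation}
For $|\omega|=s$, the real-linear map
\[
e_\omega(a)=\frac1A\Big(a+\frac{\omega^2}{2+|\omega|^2}\,\bar a\Big)
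\]
sends $\DD$ onto the ellipse $E_\omega$ with semi-axis $A$ along $\omega$ and semi-axis $B$ across it. Let $p_\omega=(e_\omega,0)$. On $E_s$, with coordinate $y_1+iy_2$, define
\begin{equation}\label{stream}
\Xi_s=\frac{3A^2B^2}{4(3A^2+B^2)}\,y_2\Big(\frac{y_1^2}{A^2}+\frac{y_2^2}{B^2}-1\Big),
\qquad \mathbf u_s=\partial_2\Xi_s-i\,\partial_1\Xi_s .
\end{equation}
The field $\mathbf u_s$ has two cells. It points backward on the center line and forward on both flanks.

We now state the main results. Fix any $M\ge b$. The positive constants $\mu_0,\delta,\gamma,C$ below depend only on $\psi,f,M,\alpha$. We always assume (H1), (H2) and
\[
\eps>0,\qquad\eta\ge0,\qquad\mu:=\eps+\eta\le\mu_0 ,
\]
where $\mu_0$ is sufficiently small.

\begin{maintheorem}\label{thm1}
For $|\omega|\le M+1$ there are states $q_\omega$ with $\|q_\omega-p_\omega\|_2\le C\eps$, and there is a function
\begin{equation}\label{Gamma}
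\Gamma(s)=s\big(\eta f(s)-\eps^4\psi_0D(s)\big)+\mathcal R(s),\qquad
\mathcal R(0)=0,\quad \operatorname{Lip}\mathcal R\le C\eps^4\mu,
\end{equation}
on $[0,M+1]$, with the following properties.
\begin{enumerate}
\item[(i)] The data $(p,\omega)=(q_0,0)$ give a solution at rest. If $s>0$ and $\Gamma(s)=0$, then $(q_s,s)$ gives a formation flight along a great circle, with angular velocity $s(1+O(\eps^2))$.
\item[(ii)] None of these flights is rigid. In the rotating frame, the difference $\dot z/(\eps s)-\mathbf u_s\circ e_s$ is initially $O(\mu)$ in $L^2(\DD)$, and it tends to zero in $C^1(\DD)$ as $\mu\to0$. The same holds at every time after a relabeling.
\end{enumerate}
\end{maintheorem}

Put $G(\omega)=\Gamma(|\omega|)\omega/|\omega|$ and $G(0)=0$.

\begin{maintheorem}\label{thm2}
Suppose that $|\omega(0)|\le M$ and $\|p(0)-p_{\omega(0)}\|_2\le\delta$. Then the solution is global, and $X(t,\cdot)$ remains a $C^{2,\alpha}$ embedding. With $d_0=\|p(0)-q_{\omega(0)}\|_1$,
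\begin{align}
|\dot\omega-G(\omega)|&\le C\mu\big(|G(\omega)|+d_0e^{-\gamma t}\big),\label{law}\\
\dist(p,q_\omega)&\le C\big(|G(\omega)|+d_0e^{-\gamma t}\big).\label{slave}
\end{align}
Moreover, $\omega(t)$ has a limit $\omega_\infty$, with $\Gamma(|\omega_\infty|)=0$ and $\dist(p(t),q_{\omega_\infty})\to0$.
\end{maintheorem}

\begin{definition}
Let $\Gamma(s_*)=0$. The corresponding flight, or the rest state if $s_*=0$, is \emph{exponentially stable} if the following holds. Every solution in Theorem \ref{thm2} for which $\iota=d_0+\big||\omega(0)|-s_*\big|$ is small enough satisfies
\[
\dist(p,q_\omega)+\big||\omega|-s_*\big|+W_1(\lambda_t,\lambda_t^*)\le C'\iota\, e^{-\gamma't}
\]
for some rotated copy $\lambda_t^*$ of that state. Here $W_1$ is the Wasserstein distance. The smallness of $\iota$ and the constants $C',\gamma'>0$ may depend on $\eps,\eta$.
\end{definition}

\begin{maintheorem}\label{thm3}
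Assume in addition that $f>0$ on $[0,b)$ and $f'(b)<0$. Put
\[
\kappa=\frac{\eta}{\psi_0\eps^4},\qquad \kappa_*=\min_{0\le s<b}\frac{D(s)}{f(s)},\qquad \kappa_0=\frac{7}{384f(0)} .
\]
The solutions in Theorem \ref{thm2} behave as follows.
\begin{enumerate}
\item[(i)] There is $\kappa_1$, independent of $\eps$ and $\eta$, such that for $\kappa\ge\kappa_1$ the function $\Gamma$ has exactly one positive zero,
\[
s_*=b-\frac{D(b)}{\kappa|f'(b)|}\big(1+O(\mu+\kappa^{-1})\big).
\]
This flight is exponentially stable. Every solution with $|\omega(0)|\ge C\mu$ converges exponentially to a rotated copy of it.
\item[(ii)] If $\kappa<\kappa_*$ is fixed and $\eps$ is small enough, every solution converges exponentially to rest.
\item[(iii)] If $\kappa>\kappa_*$ is fixed, there is $s_1\in(0,b)$ such that, for small $\eps$, every solution with $|\omega(0)|\ge s_1$ has $\omega_\infty\neq0$. Each positive zero of $\kappa f-D$ with negative derivative is within $O(\eps)$ of the speed of an exponentially stable flight. If also $\kappa<\kappa_0$, the rest state is exponentially stable.
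\end{enumerate}
\end{maintheorem}

\begin{maintheorem}\label{thm4}
Fix $\eps,\eta$ and a solution from Theorem \ref{thm2}. Draw $a_1,\dots,a_N$ independently from $m$, and start \eqref{particles} from $(X,V)(0,a_i)$. There is $\Lambda$, independent of $N$ and $t$, such that
\[
\mathbb E\sup_{0\le t'\le t}W_1\Big(\frac1N\sum_i\delta_{(x_i(t'),v_i(t'))},\,\lambda_{t'}\Big)^2\le\Lambda e^{\Lambda t}N^{-1/3}.
\]
\end{maintheorem}

\begin{remark}
\begin{enumerate}
\item Suppose the continuum solution converges to the flight in Theorem \ref{thm3}(i). For each tolerance there is then $t_0$ such that, with probability tending to one as $N\to\infty$, the empirical measure stays within that tolerance of the flight on $[t_0,(6\Lambda)^{-1}\log N]$. The admissible $b,\eps,\eta$ do not depend on $N$.
\item The threshold $\eta\sim\kappa_*\psi_0\eps^4$ is proportional to $\psi_0$. Alignment stabilizes the shape, as proposed in \cite{CKS}, but it is also the source of the drag.
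\item Stable rest and stable flight can coexist. For $f(s)=1-s^2/b^2$ with $b\ge2$, we have $\kappa_*\le\frac43D(1)=\frac43\cdot\frac{227}{22464}<\kappa_0$. Since $D/f$ is rational, the largest zero of $\kappa f-D$ is simple for all but finitely many $\kappa\in(\kappa_*,\kappa_0)$, and then (iii) applies.
\item The theorems concern small flocks, weak boosts and nearly elliptical data. They do not cover the six-agent simulations of \cite{CKS}, or infinite times at fixed $N$.
\end{enumerate}
\end{remark}

The proof follows the general outline of a slow-manifold reduction \cite{Fe}, with two obstacles. First, the limit $\eps=0$ has an infinite-dimensional family of equilibria, produced by relabelings. Curvature drives a persistent motion along this family, and relabeling loses a derivative. We use a time-$T$ map followed by a relabeling, which is bounded in one H\"older norm and contracts in a weaker one. Second, the drag is of order $\eps^4$, while we expand the profiles only to order $\eps$. The energy identity recovers the drag from this expansion. The error in \eqref{law} is relative to $G$, so it does not hide the drag.

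Section \ref{sec2} contains the equations in the moving frame and their linearization. In Section \ref{sec3} we construct the profiles and prove Theorem \ref{thm1}. Theorems \ref{thm2} and \ref{thm3} are proved in Section \ref{sec4}, and Theorem \ref{thm4} in Section \ref{sec5}. Section \ref{sec6} is a short conclusion.

\medskip
\noindent{\bf Notation:}
\begin{itemize}
\item We identify $\C$ with $\R^2$, and put $h^\circ=h-\av h$ and $g(v)=f(|v|)v$.
\item For $k=1,2$, $\mathcal X_k$ is the space of pairs $(z,w)\in C^{k,\alpha}(\DD;\C)^2$ with $\av z=\av w=0$.
\item The \emph{law} of $p$ is $p_\#m$. Unless stated otherwise, $|\omega|\le M+1$.
\end{itemize}

\section{Elementary properties of the dynamics in a moving frame and its well-posedness}\label{sec2}

We first express \eqref{cont} in the variables \eqref{frame}. Write $n=n(\zeta)$ and $n'=n(\zeta')$, and represent the tangent vector $n\,d\Sigma_\zeta(v)$ by $v$. The metric is $n^{-2}|d\zeta|^2$. Hence the gradient is $2n\partial_{\bar\zeta}$, and geodesics solve
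\[
\dot\zeta=nv,\qquad\dot v=\tfrac i2\im(\bar\zeta v)\,v .
\]
The chordal distance $d$ between $\Sigma(\zeta)$ and $\Sigma(\zeta')$ satisfies
\[
d^2=\frac{|\zeta-\zeta'|^2}{nn'},\qquad
\frac12\operatorname{grad}\log d^2=\frac{n}{\bar\zeta-\bar\zeta'}-\frac\zeta4=\frac{1+\zeta\bar\zeta'/4}{\bar\zeta-\bar\zeta'} .
\]
The pair force in \eqref{cont} is $-\frac12\operatorname{grad}(d^2-\eps^2\log d^2)$.

Parallel transport from $\zeta'$ to $\zeta$ is multiplication by
\[
\frac{1+\zeta\bar\zeta'/4}{1+\bar\zeta\zeta'/4}.
\]
Indeed, transport along rays from $0$ is trivial, and the isometry $\zeta\mapsto(\zeta-\zeta')/(1+\bar\zeta'\zeta/4)$ moves $\zeta'$ to $0$.

For $c\in\C$, let $\hat c\in\mathfrak{so}(3)$ be the infinitesimal rotation given in the chart by $c+\bar c\zeta^2/4$. It turns the components $v$ at the rate $\frac12\im(\bar c\zeta)$. We let $\dot Q=Q\hat c$, so that $\dot\zeta=nv-c-\bar c\zeta^2/4$. The constraint $\av z=0$ is preserved when
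\begin{equation}\label{gauge}
c+\frac{\eps^2}4\bar c\,\av{z^2}=\omega+\frac{\eps^2}4\av{|z|^2v},
\end{equation}
and this determines $c$ for small $\eps$. With $\zeta=\eps z$, equation \eqref{cont} becomes
\begin{equation}\label{system}
\dot z=w+\frac\eps4\big(|z|^2v-\bar cz^2\big)^\circ,\qquad
\dot w=\frac\eta\eps\,g(v)^\circ+\mathcal A^\circ,\qquad
\dot\omega=\eta\av{g(v)}+\eps\av{\mathcal A}.
\end{equation}
Here
\begin{align*}
\mathcal A={}&\frac i2\im\big(\bar z(v+c)\big)v+\int\Psi\Theta\,dm'
-\int\frac{(z-z')(1+\eps^2z\bar z'/4)}{nn'}\,dm'+n\,\overline{\mathcal C[z]}-\frac{\eps^2z}4,\\
\mathcal C[z]={}&\int\frac{dm'}{z-z'},\qquad \Psi=\psi\Big(\frac{\eps|z-z'|}{\sqrt{nn'}}\Big),
\end{align*}
and $\eps\Theta$ represents $R_{X'\to X}V'-V$, that is,
\begin{equation}\label{Theta}
\Theta=w'-w+\frac{i\eps}2\,\frac{\im(z\bar z')}{1+\eps^2\bar zz'/4}\,v' .
\end{equation}

We abbreviate \eqref{system} as
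\[
\dot p=F(p,\omega),\qquad\dot\omega=H(p,\omega).
\]
The system commutes with relabelings and with the simultaneous action of $O(2)$ on $z,w,\omega$. The quantities $H$ and $c$ depend on $p$ only through its law.

As in the particle-trajectory method for the Euler equations \cite{MB}, we regard \eqref{system} as an ordinary differential equation in H\"older spaces. We use the following classical Schauder estimate \cite[Chapter I]{Ve}. Let $\mathcal U\subset\C$ be a bounded $C^{k,\alpha}$ domain, $k\geq 1$, and let $\varrho\in C^{k-1,\alpha}(\overline{\mathcal U})$. Then the Cauchy transform of $\varrho1_{\mathcal U}$ belongs to $C^{k,\alpha}(\overline{\mathcal U})$ and is Lipschitz on $\C$. The bounds depend only on the norm of $\varrho$ and the $C^{k,\alpha}$ character of $\mathcal U$.

\begin{lemma}\label{lem:smooth}
For $k=1,2$, the maps $F$ and $H$ are smooth in $(p,\omega,\eps,\eta)$, with values in $\mathcal X_k$ and $\C$, on a neighborhood of the compact set $\{(p_\omega,\omega,0,0)\}$ in $\mathcal X_k\times\C\times\R^2$. On a smaller neighborhood, $H$ and its first derivatives in $(p,\omega)$ are bounded by $C\mu$. In particular, \eqref{system} is locally well posed there.
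\end{lemma}

\begin{proof}
Composition on the left with a smooth function is a smooth operation on H\"older spaces. Also,
\[
\eps^{-1}g(v)^\circ=\Big(\int_0^1dg(\omega+\theta\eps w)\,w\,d\theta\Big)^\circ .
\]
Write $\psi(r)=\psi_1(r^2)+r\psi_2(r^2)$ with smooth $\psi_1,\psi_2$. It then remains to treat $\mathcal C[z]$ and
\[
\mathcal N[z,h]=\int|z-z'|\,h(a,a')\,dm',\qquad h\in C^{k,\alpha}(\DD\times\DD).
\]

Maps $z$ near $e_\omega$ are uniformly bi-Lipschitz, and $\mathcal C[z]$ is the Cauchy transform of $z_\#m$ composed with $z$. By the Schauder estimate, $\mathcal C$ is locally bounded in $C^{k,\alpha}$. For fixed $a$, the value $\mathcal C[z](a)$ is holomorphic in $z$, since the integrand is dominated by $C|a-a'|^{-1}$. By Cauchy's formula, these two facts imply that $\mathcal C$ is holomorphic with values in $C^{k,\alpha}$.

For $\mathcal N$, complexify the two real components of $z$. The length $|z-z'|$ extends holomorphically as the square root of a sum of two squares. The $a$-derivatives of the integrand of order at most $k\le2$ are bounded by $C|a-a'|^{-1}$. When $|a-a'|\ge2|a-\tilde a|$, their increments between $a$ and $\tilde a$ are bounded by $C|a-\tilde a|^\alpha|a-a'|^{-1-\alpha}$. Both bounds are integrable. So $\mathcal N$ is locally bounded in $C^{k,\alpha}$, and it is holomorphic as before.

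The bounds on $H$ follow from its formula and compactness.
\end{proof}

We identify a function $\xi:\DD\to\C$ with the vector field $\xi\circ e_\omega^{-1}$ on $E_\omega$. Let $\PP_\omega$ be the Helmholtz projection onto the divergence-free fields tangent to $\partial E_\omega$. On $\DD$, it is given by a Neumann problem whose coefficients are smooth in $\omega$. Hence $\PP_\omega$ is smooth in $\omega$ as an operator on $C^{k,\alpha}$ and on $L^2$. Put
\[
\Pi_\omega(\xi,w)=\big(\PP_\omega(\xi+w/\psi_0),\,0\big).
\]

\begin{lemma}\label{lem:linear}
If $\eps=0$, then $F(p_\omega,\omega)=0$ for every $\eta$. Let $L_\omega=\partial_pF(p_\omega,\omega)$ at $\eps=\eta=0$. Then $\Pi_\omega L_\omega=0$, and $e^{tL_\omega}\to\Pi_\omega$ as $t\to\infty$ in the operator norms of $\mathcal X_1$ and $\mathcal X_2$, uniformly in $\omega$.
\end{lemma}

\begin{proof}
By symmetry we may take $\omega=s\ge0$. At $\eps=0$, the first two equations of \eqref{system} are
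\[
\dot z=w,\qquad\dot w=\eta\,dg(s)w-\psi_0w-z-is^2\im z+\overline{\mathcal C[z]} .
\]
The classical formula for the field inside a uniformly charged ellipse gives
\[
\overline{\mathcal C[e_s]}=\frac2{A+B}\Big(\frac{y_1}A+i\frac{y_2}B\Big)=y_1+i\tau y_2,\qquad y_1+iy_2=e_s(a).
\]
Thus $p_s$ is an equilibrium.

The field $\overline{\mathcal C[z]}$ is $2\pi\nabla\Delta^{-1}(z_\#m)$ evaluated at $z$. Under a displacement $\xi$, the change of the evaluation point cancels the terms $-\xi-is^2\im\xi$. The density changes by $-(\pi AB)^{-1}\ddiv(1_{E_s}\xi)$. Therefore
\[
L_s(\xi,w)=\Big(w,\,-\psi_0w-\frac2{AB}\BB\xi\Big),\qquad
\BB\xi=\nabla\Delta^{-1}\ddiv(1_{E_s}\xi)\big|_{E_s}.
\]
Since $\BB\xi$ is a gradient, $\Pi_sL_s=0$.

The operator $\BB$ is the magnetization operator, whose $L^2$ theory is in \cite{FP}. Decompose $C^{k,\alpha}$ into the range of $\PP_s$, the gradients of functions vanishing on $\partial E_s$, and the gradients of harmonic functions. On the first summand $\BB=0$, and on the second $\BB=I$. On the third, $\BB\nabla h$ is minus the gradient of the single-layer potential of the normal derivative of $h$. By the jump relation, $\BB-\frac12I$ acts on normal traces by an integral operator with a smooth kernel, so it is compact on this summand.

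Moreover, $\BB$ is symmetric in $L^2$, and
\[
\int_{E_s}\BB\xi\cdot\xi=\int_{\R^2}|\nabla\Delta^{-1}\ddiv(1_{E_s}\xi)|^2
\]
vanishes only on the range of $\PP_s$. It follows that the spectrum of $\BB$ on the $C^{k,\alpha}$ gradients is a compact subset of $(0,\infty)$. On pairs of gradients, the spectrum of $L_s$ thus consists of roots of $x^2+\psi_0x+\sigma$ with $\sigma$ in a compact subset of $(0,\infty)$. As $L_s$ is bounded, $e^{tL_s}$ decays exponentially there.

On pairs in the range of $\PP_s$, the linear equations are $\dot\xi=w$ and $\dot w=-\psi_0w$, and the solution tends to $(\xi+w/\psi_0,0)$. This proves convergence for each $\omega$. Finally, $e^{tL_\omega}-\Pi_\omega$ has the semigroup property and is norm-continuous in $\omega$, so compactness gives uniformity.
\end{proof}

We also need a chart for the relabelings, in the spirit of \cite{EM}. Let $\mathcal K_k$ be the space of divergence-free $C^{k,\alpha}$ fields on $\DD$ that are tangent to $\partial\DD$.

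\begin{lemma}\label{lem:chart}
There is a map $U\mapsto\mathsf X(U)$, smooth from a neighborhood of $0$ in $\mathcal K_k$ to $C^{k,\alpha}$ for both $k=1,2$, whose values are area-preserving diffeomorphisms of $\DD$. It satisfies $\mathsf X(0)=\mathrm{id}$ and $d\mathsf X(0)U=U$.

There is also $C_0$ such that, for relabelings $\chi,\tilde\chi$ in a fixed $C^{2,\alpha}$ neighborhood of the identity,
\begin{equation}\label{comp}
\|h\circ\chi^{-1}\|_k\le C_0\|h\|_k,\qquad
\|h\circ\chi^{-1}-h\circ\tilde\chi^{-1}\|_1\le C_0\|h\|_2\|\chi-\tilde\chi\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
We seek $\chi=\mathrm{id}+U+\nabla\varphi$, with $\varphi\in C^{k+1,\alpha}$ of mean zero, and $\vartheta\in\R$ such that
\[
\det\nabla\chi=1+\vartheta\ \text{ in }\DD,\qquad|\chi|^2=1\ \text{ on }\partial\DD .
\]
The linearization in $(\varphi,\vartheta)$ is $(\Delta\varphi-\vartheta,\,2a\cdot\nabla\varphi)$. It is an isomorphism onto $C^{k-1,\alpha}(\DD)\times C^{k,\alpha}(\partial\DD)$, so the implicit function theorem applies. By uniqueness, the solutions for $k=1$ and $k=2$ agree near $0$. A map that is $C^1$-close to the identity and preserves the circle is a diffeomorphism of $\DD$, and hence $\vartheta=0$.

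The first inequality in \eqref{comp} is the chain rule. For the second, put $\tilde h=h\circ\chi^{-1}$ and write the difference as
\[
\Big(\int_0^1\nabla\tilde h\big(\chi+\theta(\tilde\chi-\chi)\big)\,d\theta\;(\tilde\chi-\chi)\Big)\circ\tilde\chi^{-1}.\qedhere
\]
\end{proof}

\section{Steady profiles and the curvature drag}\label{sec3}

In this section $\omega$ is a parameter, and $\phi_\omega^t$ denotes the flow of $\dot p=F(p,\omega)$. By Lemma \ref{lem:linear}, we can fix $T$ such that $\|e^{TL_\omega}-\Pi_\omega\|\le1/(8C_0)$ on $\mathcal X_1$ and $\mathcal X_2$. For small $r=(\xi,w)$, define
\begin{gather*}
\chi_{\omega,r}=\mathsf X\big(e_\omega^{-1}\PP_\omega(\xi+w/\psi_0)\big),\qquad
S(r,\omega)=\phi^T_\omega(p_\omega+r)-p_\omega\circ\chi_{\omega,r},\\
\mathcal T_\omega r=S(r,\omega)\circ\chi_{\omega,r}^{-1}.
\end{gather*}
Then
\begin{equation}\label{Tmeaning}
p_\omega+\mathcal T_\omega r=\phi_\omega^T(p_\omega+r)\circ\chi_{\omega,r}^{-1}.
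\end{equation}
So $\mathcal T_\omega$ advances the state by time $T$ and then relabels it. Let $\mathcal B=\{r\in\mathcal X_2:\|r\|_2\le\delta\}$.

\begin{lemma}\label{lem:contract}
If first $\delta$ and then $\mu_0$ are chosen small enough, then for $r,\tilde r\in\mathcal B$,
\begin{align}
\|\mathcal T_\omega r\|_2&\le\tfrac14\|r\|_2+C\eps,\label{high}\\
\|\mathcal T_\omega r-\mathcal T_{\tilde\omega}\tilde r\|_1&\le\tfrac12\|r-\tilde r\|_1+C(\eps+\|\tilde r\|_2)|\omega-\tilde\omega|.\label{low}
\end{align}
\end{lemma}

\begin{proof}
Since $e_\omega$ is linear, Lemmas \ref{lem:smooth} and \ref{lem:chart} show that $S$ is smooth in $(r,\omega,\eps,\eta)$ in both spaces. At $r=0$ and $\eps=\eta=0$, we have $\partial_rS=e^{TL_\omega}-\Pi_\omega$. Hence $\|\partial_rS\|\le1/(4C_0)$ on $\mathcal B$, in both operator norms.

Also, $S=0$ when $r=0$ and $\eps=0$, for all $\omega$ and $\eta$. Therefore
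\[
\|S\|_2\le\frac{\|r\|_2}{4C_0}+C\eps,\qquad\|\partial_\omega S\|_2\le C(\eps+\|r\|_2).
\]
Now \eqref{comp} gives \eqref{high}. It also bounds the left side of \eqref{low} by
\[
\tfrac14\|r-\tilde r\|_1+C(\eps+\|\tilde r\|_2)\big(\|r-\tilde r\|_1+|\omega-\tilde\omega|\big),
\]
which gives \eqref{low}.
\end{proof}

The ball $\mathcal B$ is complete for $\|\cdot\|_1$, by the Arzel\`a--Ascoli theorem. Thus $\mathcal T_\omega$ has a unique fixed point $r_\omega\in\mathcal B$, and
\begin{equation}\label{fixed}
\|r_\omega\|_2\le C\eps,\qquad\|r_\omega-r_{\tilde\omega}\|_1\le C\eps|\omega-\tilde\omega| .
\end{equation}
We define
\[
q_\omega=(z_\omega,w_\omega)=p_\omega+r_\omega,\qquad G(\omega)=H(q_\omega,\omega).
\]

\begin{proposition}\label{prop:steady}
For every $t$, the state $\phi_\omega^tq_\omega$ is a relabeling of $q_\omega$, and
\begin{equation}\label{steady}
F(q_\omega,\omega)=U_\omega\cdot\nabla q_\omega\quad\text{for some }U_\omega\in\mathcal K_1 .
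\end{equation}
For $O\in O(2)$, the states $Oq_\omega$ and $q_{O\omega}$ have the same law. Consequently $G(0)=0$ and $G(\omega)=\Gamma(|\omega|)\omega/|\omega|$ for a real function $\Gamma$. Moreover, $\operatorname{Lip}G\le C\mu$.
\end{proposition}

\begin{proof}
Suppose that $p=p_\omega+r$ with $r\in\mathcal B$, and that $\phi_\omega^Tp$ is a relabeling of $p$. By \eqref{Tmeaning}, all the states $p_\omega+\mathcal T_\omega^jr$ have the law of $p$. They converge to $q_\omega$, so $p$ and $q_\omega$ have the same law. Their first components are embeddings, and hence $p=q_\omega\circ\chi$ with the relabeling $\chi=z_\omega^{-1}\circ z$.

This applies to $p=\phi_\omega^tq_\omega$ for small $|t|$, because the flow commutes with relabelings. We obtain $\phi^t_\omega q_\omega=q_\omega\circ\chi_t$, first for small $|t|$ and then for all $t$ by iteration. Differentiating at $t=0$ gives \eqref{steady}.

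The same argument applies to $p=Oq_\omega\circ O^{-1}$ with parameter $O\omega$, since $Oe_\omega O^{-1}=e_{O\omega}$. Hence $G(O\omega)=OG(\omega)$, which gives the form of $G$. The Lipschitz bound follows from Lemma \ref{lem:smooth} and \eqref{fixed}.
\end{proof}

We now take $\omega=s\in[0,M+1]$. A family $h_s$ in $L^2(m)$ or $L^2(m\otimes m)$ is called $\OL(\sigma)$ if its norm and its Lipschitz constant in $s$ are at most $C\sigma$. Write $\dot z_s$ for the first component of $F(q_s,s)$, and put
\[
\beta_s=\frac12\Big(y_2^2-\frac{B^2}4-iy_1y_2\Big),\qquad y_1+iy_2=e_s(a).
\]

\begin{lemma}\label{lem:expand}
We have $\PP_s\beta_s=\mathbf u_s$ and
\begin{equation}\label{expand}
\dot z_s=\eps s\,\mathbf u_s+\OL(\eps\mu),\qquad
w_s=\eps s(\mathbf u_s-\beta_s)+\OL(\eps\mu).
\end{equation}
\end{lemma}

\begin{proof}
The curl of $\beta_s$ is $-\frac32y_2$. The function $\Xi_s$ vanishes on $\partial E_s$ and satisfies $\Delta\Xi_s=\frac32y_2$. So $\mathbf u_s$ is divergence-free, is tangent to the boundary, and has the same curl as $\beta_s$. This proves the first assertion.

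Next we compute $\partial_\eps F(p_s,s)$ at $\eps=\eta=0$. The first component is $\frac s4(|e_s|^2-e_s^2)^\circ=s\beta_s$. When $w=0$, every term of $\mathcal A$ other than the alignment term is even in $\eps$. The derivative of the alignment term is $\frac{i}2s\psi_0\int\im(z\bar z')\,dm'$, which vanishes because $\av z=0$. Thus the second component is zero.

The smooth function
\[
F(p_s+r,s)-L_sr-\eps(s\beta_s,0)
\]
vanishes at $(r,\eps)=0$ for all $s$ and $\eta$. Its first derivatives in $(r,\eps)$ vanish there when $\eta=0$. For $\|r\|_1\le C\eps$, this function and its $s$-derivative are therefore $O(\eps\mu)$ in $\mathcal X_1$, and its $r$-derivative is $O(\mu)$. By \eqref{fixed},
\[
F(q_s,s)=L_sr_s+\eps(s\beta_s,0)+\OL(\eps\mu).
\]
The same bounds show that $F(q_s,s)$ has norm and Lipschitz constant $O(\eps)$ in $\mathcal X_1$.

It follows that $U_s=(\nabla z_s)^{-1}\dot z_s$ has norm and Lipschitz constant $O(\eps)$ in $C^0$. Hence $U_s\cdot\nabla r_s=\OL(\eps^2)$, and \eqref{steady} gives $F(q_s,s)=(e_sU_s,0)+\OL(\eps^2)$. Comparing the two expressions for $F$, we obtain
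\[
(e_sU_s,0)=L_sr_s+\eps(s\beta_s,0)+\OL(\eps\mu).
\]
Apply $\Pi_s$, which fixes the left side and annihilates $L_sr_s$. This gives $e_sU_s=\eps s\mathbf u_s+\OL(\eps\mu)$, and so the first formula in \eqref{expand}. The first component of $L_sr_s$ is $w_s$, which gives the second.
\end{proof}

\begin{proposition}\label{prop:drag}
We have $w_0=0$, and $\Gamma$ satisfies \eqref{Gamma}.
\end{proposition}

\begin{proof}
Consider the continuum form of the energy of \cite{CKS},
\[
\mathcal E=\frac12\int\|V\|^2dm+\frac14\iint\big(\|X-X'\|^2-\eps^2\log\|X-X'\|^2\big)\,dm\,dm' .
\]
Parallel transport is an isometry, so symmetrization in $(a,a')$ gives
\[
\dot{\mathcal E}=\eta\av{f(|v|)|v|^2}-\frac{\eps^2}2\iint\Psi|\Theta|^2
\]
along \eqref{system}. We can write $\mathcal E=\frac12|\omega|^2+\mathcal E_1(p)$, where $\mathcal E_1$ depends only on the law of $p$. By Proposition \ref{prop:steady}, the derivative of $\mathcal E_1$ at $q_s$ in the direction $F(q_s,s)$ is zero. Evaluating at $(q_s,s)$, we obtain the exact identity
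\begin{equation}\label{balance}
s\,\Gamma(s)=\eta\av{f(|v|)|v|^2}-\frac{\eps^2}2\iint\Psi|\Theta|^2 .
\end{equation}

At $s=0$ we have $v=\eps w_0$. By \eqref{Theta}, the dissipation in \eqref{balance} is at least $\frac12\psi_0\eps^2\av{|w_0|^2}$. The boost term is at most $C\eta\eps^2\av{|w_0|^2}$. Hence $w_0=0$. Then $v$, $c$, $\dot z_0$ and $\Theta$ vanish at $s=0$, and so do the remainders in \eqref{expand}.

We use the following consequence of the product rule. Suppose that $h_s,k_s$ vanish at $s=0$ and have Lipschitz constants $l_1,l_2$. Suppose that a bilinear form $\mathfrak b_s$ has norm and Lipschitz constant at most $l_3$. Then $s^{-1}\mathfrak b_s(h_s,k_s)$ tends to zero at $s=0$ and has Lipschitz constant at most $Cl_1l_2l_3$.

Since $\av{w_s}=0$, Taylor's formula gives
\[
\av{f(|v|)|v|^2}=f(s)s^2+\eps^2\mathfrak b_s(w_s,w_s),\qquad l_3\le C.
\]
So the boost contributes $\eta sf(s)$ to $\Gamma$, up to an error with Lipschitz constant $C\eta\eps^4$.

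By \eqref{Theta} and \eqref{expand}, we have $\Theta=\eps s\Theta_1+\OL(\eps\mu)$, where the remainder vanishes at $s=0$ and
\[
\Theta_1=(\mathbf u_s-\beta_s)'-(\mathbf u_s-\beta_s)+\tfrac i2(y_2y_1'-y_1y_2') .
\]
Also, $\Psi-\psi_0$ has norm and Lipschitz constant $O(\eps)$ in $L^\infty$. The dissipation therefore contributes $-\frac12\eps^4\psi_0s\iint|\Theta_1|^2$ to $\Gamma$, up to an error with Lipschitz constant $C\eps^4\mu$.

It remains to compute this integral. The last term of $\Theta_1$ has mean zero in each variable, and $\PP_s$ is an orthogonal projection. Therefore
\[
\frac12\iint|\Theta_1|^2=\av{|\beta_s|^2}-\av{|\mathbf u_s|^2}+\frac14\av{y_1^2}\av{y_2^2}.
\]
The moments of the ellipse are
\[
\av{y_1^2}=\frac{A^2}4,\qquad\av{y_2^2}=\frac{B^2}4,\qquad\av{y_2^4}=\frac{B^4}8,\qquad\av{y_1^2y_2^2}=\frac{A^2B^2}{24}.
\]
They give
\[
\av{|\beta_s|^2}=\frac{B^4}{64}+\frac{A^2B^2}{96},\qquad
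\av{|\mathbf u_s|^2}=-\av{\Xi_s\Delta\Xi_s}=\frac{3A^2B^4}{32(3A^2+B^2)} .
\]
Using $A/B=\tau$ and $AB=2/(1+\tau)$, we conclude that
\[
\frac12\iint|\Theta_1|^2=\frac{A^2B^2}{192}\Big(5+\frac3{\tau^2}-\frac{18}{1+3\tau^2}\Big)=D(s).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
The estimates on $q_\omega$ and $\Gamma$ are \eqref{fixed} and Proposition \ref{prop:drag}.

If $\Gamma(s)=0$, then $(\phi_s^tq_s,s)$ solves the full system \eqref{system}, because $H$ is invariant under relabeling. The law of $p$ and the number $c$ are constant, so $Q(t)=Q(0)e^{t\hat c}$. For $s=0$, all velocities vanish. For $s>0$, reflection symmetry shows that $c$ is real. Since $\|w_s\|_1\le C\eps s$, equation \eqref{gauge} gives $c=s(1+O(\eps^2))$. The rotation $e^{t\hat c}$ moves the center of the chart along a great circle with angular velocity $c$. This proves (i).

The $L^2$ estimate in (ii) follows from \eqref{expand}, whose remainder vanishes at $s=0$. The proof of Lemma \ref{lem:expand} also gives $\|\dot z_s\|_1\le C\eps s$, and interpolation yields convergence in $C^1$.

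If the flight were rigid, $\dot z_s$ would be a Killing field in the chart, and so a complex polynomial of degree at most two in $z_s$. The field $\mathbf u_s$ has zero divergence and nonconstant curl, so it is not holomorphic. By compactness in $s$, its $L^2$ distance from the complex span of $1,e_s,e_s^2$ is bounded below. The same holds for the span of $1,z_s,z_s^2$ when $\eps$ is small. For small $\mu$, this contradicts the $L^2$ estimate.
\end{proof}

\section{Asymptotic behavior of the solution}\label{sec4}

We return to the full system, in which $\omega$ varies. The main step is to bound the distance to $q_\omega$ by the thrust $|G(\omega)|$ itself, up to a decaying term. The estimate remains useful however small $G$ is.

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Put
\[
I_j=[jT,(j+1)T],\qquad\omega_j=\omega(jT),\qquad G_j=G(\omega_j),\qquad J_j=\int_{I_j}|\dot\omega|\,dt .
\]
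In Steps 1 and 2 we work as long as $|\omega_j|\le M+\frac12$.

\medskip
\noindent$\circ$ Step 1: the bound in $\mathcal X_2$.
We construct relabeled copies $p^j$ of the solution, with $p^0=p$, such that
\[
r^j:=p^j(jT)-p_{\omega_j}\in\mathcal B .
\]
Suppose this holds for $j$. Since $|H|\le C\mu$, the solution exists on $I_j$, with $J_j\le C\mu$ and $\|p^j-p_{\omega_j}\|_2\le C\delta$. Gronwall's inequality gives
\begin{equation}\label{compare}
\big\|p^j(t)-\phi_{\omega_j}^{t-jT}(p_{\omega_j}+r^j)\big\|_2\le CJ_j,\qquad t\in I_j .
\end{equation}
Set $p^{j+1}=p^j\circ\chi_{\omega_j,r^j}^{-1}$. By \eqref{comp}, \eqref{Tmeaning} and \eqref{compare},
\begin{equation}\label{step}
\|r^{j+1}-\mathcal T_{\omega_j}r^j\|_2\le CJ_j .
\end{equation}
Then \eqref{high} gives $\|r^{j+1}\|_2\le\delta/4+C\mu\le\delta$.

\medskip
\noindent$\circ$ Step 2: the bound in $\mathcal X_1$.
Let $d_j=\|r^j-r_{\omega_j}\|_1$. From \eqref{low}, \eqref{fixed} and \eqref{step},
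\[
d_{j+1}\le\tfrac12d_j+CJ_j .
\]
By \eqref{compare} and the Lipschitz continuity of the flow in $\mathcal X_1$,
\begin{equation}\label{near}
\big\|p^j(t)-\phi_{\omega_j}^{t-jT}q_{\omega_j}\big\|_1\le C(d_j+J_j),\qquad t\in I_j .
\end{equation}
The function $H(\cdot,\omega_j)$ equals $G_j$ on the orbit of $q_{\omega_j}$. By Lemma \ref{lem:smooth},
\begin{equation}\label{omegaj}
|\dot\omega-G_j|\le C\mu(d_j+J_j)\quad\text{on }I_j .
\end{equation}
Integrating and absorbing the last term, we get $J_j\le2T|G_j|+C\mu d_j$. Hence, for some constant $C_1$,
\[
d_{j+1}\le\tfrac23d_j+C_1|G_j|,\qquad
|G(\omega(t))-G_j|\le C_1\mu\big(|G_j|+d_j\big)\quad\text{on }I_j .
\]
Let $K=8C_1$. For small $\mu$, these inequalities give
\[
d_{j+1}-K|G_{j+1}|\le\big(\tfrac23+KC_1\mu\big)d_j-(K-C_1-KC_1\mu)|G_j|\le\tfrac34\big(d_j-K|G_j|\big).
\]
Thus $d_j\le K|G_j|+(3/4)^jd_0$. With $\gamma=T^{-1}\log\frac43$, it follows that
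\[
|G_j|+d_j+J_j\le C\big(|G(\omega(t))|+d_0e^{-\gamma t}\big),\qquad t\in I_j .
\]
Now \eqref{law} follows from \eqref{omegaj}.

For $0\le t\le T$ we have $\|\phi_\omega^tq_\omega-p_\omega\|_2\le C\eps$. So the relabelings $\chi_t$ of Proposition \ref{prop:steady} and their inverses are uniformly bounded in $C^{2,\alpha}$. Composing \eqref{near} with $\chi_{t-jT}^{-1}$ and using \eqref{fixed} gives \eqref{slave}.

\medskip
\noindent$\circ$ Step 3: global existence.
Let $s(t)=|\omega(t)|$. By \eqref{law}, for almost every $t$,
\begin{equation}\label{scalar}
|\dot s-\Gamma(s)|\le\tfrac12|\Gamma(s)|+C\mu d_0e^{-\gamma t}.
\end{equation}
This gives the following \emph{barrier property}. While $s$ lies in an interval on which $\Gamma\le0$, it can increase by at most $C\mu d_0$. While it lies in an interval on which $\Gamma\ge0$, it can decrease by at most $C\mu d_0$.

By (H2) and \eqref{Gamma}, we have $\Gamma<0$ on $[b,M+1]$. Hence $s\le M+C\mu d_0<M+\frac12$, and Steps 1 and 2 apply for all $j$.

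\medskip
\noindent$\circ$ Step 4: convergence.
Let $Y(s)=\int_0^s\operatorname{sgn}\Gamma$. By the change of variables formula and \eqref{scalar},
\[
Y(s(t))-Y(s(0))=\int_0^t\operatorname{sgn}\Gamma(s)\,\dot s\,dt'\ge\frac12\int_0^t|\Gamma(s)|\,dt'-C\mu d_0 .
\]
Since $Y$ is bounded, $|G(\omega(t))|$ is integrable on $[0,\infty)$. By \eqref{law}, so is $|\dot\omega|$. Therefore $\omega$ converges to a zero $\omega_\infty$ of $G$. Finally, \eqref{slave} and \eqref{fixed} give $\dist(p,q_{\omega_\infty})\to0$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $\Gamma(s_*)=0$ and that $(s-s_*)\Gamma(s)\le-l(s-s_*)^2$ near $s_*$, for some $l>0$. Then the corresponding state is exponentially stable. Every solution in Theorem \ref{thm2} with $|\omega_\infty|=s_*$ converges exponentially to a rotated copy of it.
\end{lemma}

\begin{proof}
While $s$ is near $s_*$, inequality \eqref{scalar} gives
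\[
\frac d{dt}|s-s_*|\le-\frac l2|s-s_*|+C\mu d_0e^{-\gamma t}.
\]
If $\iota$ is small, then $s$ stays near $s_*$ and $|s-s_*|\le C'\iota e^{-\gamma't}$. By \eqref{law} and \eqref{slave}, the same bound holds for $|\omega-\omega_\infty|$, $\dist(p,q_\omega)$ and $\dist(p,q_{\omega_\infty})$. By \eqref{gauge}, it holds for $|c-c_\infty|$, where $c_\infty$ is the value of $c$ at $(q_{\omega_\infty},\omega_\infty)$. Since
\[
\frac d{dt}\big(Qe^{-t\hat c_\infty}\big)=Q(\hat c-\hat c_\infty)e^{-t\hat c_\infty},
\]
the matrix $Qe^{-t\hat c_\infty}$ converges at the same rate. This gives the estimate in $W_1$. For the last assertion, start the argument at a sufficiently late time.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
For (i), \eqref{Gamma} shows that $\Gamma(s)/\eta-sf(s)$ vanishes at $0$ and has Lipschitz constant at most $C/\kappa$. Choose $b'\in(0,b)$ such that $(sf)'<0$ on $[b',b]$. For large $\kappa$, we have $\Gamma>0$ on $(0,b']$ and $\Gamma'\le-c_0\eta$ almost everywhere on $[b',b]$, with $c_0>0$. We also know that $\Gamma<0$ on $[b,M+1]$. So there is exactly one positive zero $s_*$, and Lemma \ref{lem:stable} applies to it.

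This zero satisfies $\kappa f(s_*)=D(s_*)+O(\mu)$, which gives the stated expansion. By the barrier property,
\[
s(t)\ge\min\{s(0),s_*\}-C\mu d_0 .
\]
If $s(0)$ exceeds a sufficiently large multiple of $\mu$, the limit of $s(t)$ is positive, and so it equals $s_*$.

For fixed $\kappa$, \eqref{Gamma} reads
\begin{equation}\label{fixedkappa}
\frac{\Gamma(s)}{\psi_0\eps^4}=s\big(\kappa f(s)-D(s)\big)+\tilde{\mathcal R}(s),\qquad
\tilde{\mathcal R}(0)=0,\quad\operatorname{Lip}\tilde{\mathcal R}=O(\eps).
\end{equation}
If $\kappa<\kappa_*$, then $\kappa f-D<0$ on $[0,M+1]$. Hence $\Gamma(s)\le-c_0\eps^4s$ for some $c_0>0$ and small $\eps$. Theorem \ref{thm2} and Lemma \ref{lem:stable} give (ii).

If $\kappa>\kappa_*$, then $\kappa f-D>0$ on some interval $[s_0,s_1]$ with $0<s_0<s_1<b$. For small $\eps$, the barrier property prevents $s$ from crossing this interval downward. This proves the first assertion of (iii).

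Near a positive zero of $\kappa f-D$ with negative derivative, \eqref{fixedkappa} shows that $\Gamma'\le-c_0\eps^4$ and that $\Gamma$ has a zero at distance $O(\eps)$. If $\kappa<\kappa_0=D(0)/f(0)$, then $\Gamma(s)\le-c_0\eps^4s$ near $0$. Lemma \ref{lem:stable} applies in both cases.
\end{proof}

The boost used in \cite{CKS} is not smooth at the speeds $0$ and $b$. In a range of gains, the drag keeps every agent away from both.

\begin{corollary}\label{cor:cutoff}
Assume (H1), and let $f(s)=2\max\{1-s/b,0\}$. There are $C_2,c_2>0$ such that, for small $\eps$ and $C_2\eps^4\le\eta\le c_2\eps^2$, equation \eqref{cont} has an exponentially stable formation flight with the properties in Theorem \ref{thm1}.
\end{corollary}

\begin{proof}
Choose $\tilde f$ that satisfies the assumptions of Theorem \ref{thm3} and equals $2(1-s/b)$ for $s\ge b/2$. On the flight given by Theorem \ref{thm3}(i), all agents have speed $s_*+O(\eps^2)$, and $b-s_*$ is comparable to $\eps^4/\eta$. For large $C_2$ and small $c_2$, all speeds therefore lie in a compact subset of $(b/2,b)$. By stability, the same holds at all times for nearby solutions. These solutions also solve the equation with boost $f$.
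\end{proof}

\section{Finite ensembles}\label{sec5}

We use the modulated energy of Duerinckx and Serfaty \cite[Appendix]{Se}. Following an idea in \cite{RS}, we add a term that controls the agents outside the continuum flock.

The main tool is the case of the planar logarithmic kernel in \cite[Proposition 1.1]{Se}. Let $\varrho$ be a bounded probability density on $\R^2$, let $\nu=\frac1N\sum_i\delta_{\zeta_i}-\varrho$ with distinct $\zeta_i$, and let $u$ be bounded and Lipschitz. Then
\begin{equation}\label{serfaty}
\Big|\iint_{\zeta\ne\zeta'}\frac{(u(\zeta)-u(\zeta'))\cdot(\zeta-\zeta')}{|\zeta-\zeta'|^2}\,d\nu\,d\nu\Big|
\le\Lambda\Big(-\iint_{\zeta\ne\zeta'}\log|\zeta-\zeta'|\,d\nu\,d\nu+\Lambda N^{-1/3}\Big),
\end{equation}
where $\Lambda$ depends only on $\|\varrho\|_{L^\infty}$ and $\|u\|_{W^{1,\infty}}$. Below, $\Lambda$ may change from line to line and may depend on $\eps$, but not on $N$ or $t$.

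\begin{proof}[\bf Proof of Theorem \ref{thm4}]
The initial positions are almost surely distinct. Since $f$ is bounded above, the energy of \eqref{particles} grows at most exponentially. This excludes collisions and gives global existence.

Let $\rho=X(t)_\#m$, $\nu=\frac1N\sum_i\delta_{x_i}-\rho$ and $\Phi(x,y)=-\log\|x-y\|$. Put
\[
\mathcal I=\iint_{x\ne y}\Phi\,d\nu\,d\nu,\qquad\ell_i=\min_a\|x_i-X(t,a)\| .
\]

\medskip
\noindent$\circ$ Step 1: extension of the velocity.
On an interval $I_j$, write $p^j=(z,w)$. Extend $z-e_{\omega_j}$ and $w$ to $C^{2,\alpha}(\C)$ by a fixed bounded linear operator. As $\delta$ is small, the extended $z$ is a diffeomorphism of $\C$. Let $u(t,\cdot)$ be the tangent field on $\Sp$ whose component in the moving chart is
\[
\omega+\eps\, w\circ z^{-1}(\zeta/\eps),
\]
multiplied by a fixed smooth cutoff that equals one for $|\zeta|\le1$ and vanishes for $|\zeta|\ge2$. Then $u(t,X)=V$. The fields $u$, $\nabla u$ and $\partial_tu$ are bounded and Lipschitz in space, uniformly in $j$.

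The kernel
\[
k(x,y)=\psi(\|x-y\|)\big(R_{y\to x}u(y)-u(x)\big)+y-\langle x,y\rangle x
\]
is Lipschitz, because $\psi R$ is Lipschitz under (H1) \cite[Lemma 3.5]{CKS1}. By the Schauder estimate of Section \ref{sec2}, the residual
\[
\mathcal Z=\partial_tu+\nabla_uu-\eta g(u)-\int k(\cdot,y)\,d\rho(y)+\eps^2\int\nabla_x\Phi(\cdot,y)\,d\rho(y)
\]
is uniformly Lipschitz. It vanishes on the support of $\rho$, by \eqref{cont}. Hence $\|\mathcal Z(x_i)\|\le\Lambda\ell_i$.

\medskip
\noindent$\circ$ Step 2: two estimates on the sphere.
We claim that, for a large constant $\Lambda_0$, the quantity $\mathcal I_+=\mathcal I+\Lambda_0N^{-1/3}$ satisfies
\begin{equation}\label{two}
W_1\Big(\frac1N\sum_i\delta_{x_i},\rho\Big)^2\le\Lambda\mathcal I_+,\qquad|\mathcal J|\le\Lambda\mathcal I_+,
\end{equation}
where
\[
\mathcal J=\iint_{x\ne y}\big(u(x)\cdot\nabla_x+u(y)\cdot\nabla_y\big)\Phi\,d\nu\,d\nu .
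\]

For the first estimate, spread each point mass uniformly over a cap of radius $1/N$, and call the resulting signed measure $\tilde\nu$. Since $\Delta_x\Phi=\frac12-2\pi\delta_y\le\frac12$, averaging raises each $\Phi(x_i,x_j)$ by at most $CN^{-2}$. The potential of $\rho$ is Lipschitz, and the self-interactions contribute $O(N^{-1}\log(N+1))$. Therefore
\[
2\pi\|\tilde\nu\|_{\dot H^{-1}}^2=\iint\Phi\,d\tilde\nu\,d\tilde\nu\le\mathcal I+\Lambda N^{-1}\log(N+1).
\]
Testing against Lipschitz functions gives the first estimate.

For the second, choose a pole $P$ within angle $\pi/4$ of the antipode of the center of the moving chart, such that
\[
\frac1N\sum_i\log\frac4{\|x_i-P\|^2}\le C.
\]
Such a pole exists by averaging. In the stereographic chart from $P$, the density $\rho$ is uniformly bounded, and $u$ is uniformly bounded in $W^{1,\infty}$. Moreover,
\[
\Phi=-\log|\zeta-\zeta'|+\tfrac12\log n+\tfrac12\log n',\qquad n=\frac4{\|x-P\|^2}.
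\]
Since $\nu$ has mass zero, $\iint_{x\ne y}h(x)\,d\nu\,d\nu=-N^{-2}\sum_ih(x_i)$. Apply this to $h=\log n$ and to $h=u\cdot\nabla\log n$. It shows that $\mathcal I$ and $\mathcal J$ differ from their planar counterparts by at most $\Lambda/N$. Now \eqref{serfaty} gives the second estimate.

\medskip
\noindent$\circ$ Step 3: the modulated energy.
Let $\xi_i=v_i-u(t,x_i)$ and
\[
\mathcal H=\frac1{2N}\sum_i\big(\|\xi_i\|^2+\ell_i^2\big)+\frac{\eps^2}2\mathcal I_+ .
\]
The covariant derivative of $\xi_i$ is
\begin{align*}
\nabla_t\xi_i={}&-\nabla_{\xi_i}u+\eta\big(g(v_i)-g(u(x_i))\big)
+\frac1N\sum_{j}\psi(\|x_i-x_j\|)\big(R_{x_j\to x_i}\xi_j-\xi_i\big)\\
&+\int k(x_i,y)\,d\nu(y)-\mathcal Z(x_i)-\eps^2\int_{y\ne x_i}\nabla_x\Phi(x_i,y)\,d\nu(y).
\end{align*}
Since $\rho$ is transported by $u$,
\[
\frac12\dot{\mathcal I}=\frac1N\sum_i\xi_i\cdot\int_{y\ne x_i}\nabla_x\Phi(x_i,y)\,d\nu(y)+\frac12\mathcal J .
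\]
So the singular terms cancel in $\dot{\mathcal H}$. The alignment term contributes a nonpositive amount. The integral of $k$ and the term $\mathcal J$ are controlled by \eqref{two}.

The boost satisfies
\[
\big(g(v_i)-g(u(x_i))\big)\cdot\xi_i\le\Lambda\|\xi_i\|^2 .
\]
For bounded $v_i$, this follows from the local Lipschitz bound on $g$. For large $v_i$, it follows from $f(\|v_i\|)\,v_i\cdot\xi_i\le0$ and $\|\xi_i\|\ge1$.

Finally, following a continuum agent nearest to $x_i$ gives $\dot\ell_i\le\|\xi_i\|+\Lambda\ell_i$ almost everywhere. Altogether, $\dot{\mathcal H}\le\Lambda\mathcal H$ on each interval of length $T$.

At the common endpoint of two intervals, the two extensions of $u$ agree on the support of $\rho$. So $\xi_i$ changes by at most $\Lambda\ell_i$, and $\mathcal H$ grows by at most a constant factor. We conclude that
\[
\mathcal H(t)\le\Lambda e^{\Lambda t}\mathcal H(0).
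\]
Initially $\xi_i=0$ and $\ell_i=0$, and independence gives $\mathbb E\,\mathcal I=-N^{-1}\iint\Phi\,d\rho\,d\rho$. Thus $\mathbb E\,\mathcal H(0)\le\Lambda N^{-1/3}$. Since $u$ is Lipschitz, \eqref{two} bounds the squared distance in Theorem \ref{thm4} by $\Lambda\mathcal H$. This completes the proof.
\end{proof}

The proof used only that $f$ is locally Lipschitz and nonpositive at large speeds. It therefore also applies to the solutions in Corollary \ref{cor:cutoff}.

\section{Conclusion}\label{sec6}

For small continuum flocks with a weak boost, we have determined the long-time behavior of all solutions near the family of elliptical states. The shape adjusts to the speed $s$ and has aspect ratio $1+s^2$ to leading order. The speed is governed by the difference between the boost $\eta sf(s)$ and the curvature drag $\eps^4\psi_0sD(s)$. This gives stable formation flight and an explicit threshold for it. In these flights the distribution of the agents is preserved, while the agents themselves circulate through the formation. Two questions remain open here: the flight of flocks whose size is comparable to the sphere, and the behavior of $N$ agents beyond times of order $\log N$.

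\end{document}
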